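\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\tO}{\widetilde O}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\av}{ave}

\begin{document}
\title{Second-order Minimax Estimation of the Index in Mixtures of Single-index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine the minimax risk for the index of a mixture of single-index models up to its second term. Xiang and Yao (2016) obtained root-$n$ asymptotic normality when the number of components is known and the information matrix of the mixture is invertible. We need neither assumption, so the components may cross, touch or coincide. For curves with a square integrable second derivative and an index with $d$ free coordinates, the normalized local minimax risk is $d+\{C^*+o(1)\}n^{-2/5}$, with an explicit constant $C^*$. One estimator attains both terms without knowing the number of components, the radius of the local smoothness class or the covariate distribution. No estimator does better, even if all three are known.
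\end{abstract}

\section{Introduction}

A mixture of regressions describes a population whose unobserved groups respond differently to the covariates. Semiparametric versions let the proportions, means or variances be unknown functions; see Young and Hunter (2010), Huang and Yao (2012), Huang et al.\ (2013), and the survey by Xiang et al.\ (2019). In the mixture of single-index models (MSIM) of Xiang and Yao (2016, 2017), these functions depend on the covariates through one linear index. Their main theorem states that a backfitting estimate of the index is root-$n$ asymptotically normal. Its covariance formula inverts the information matrix of the mixture, which is singular wherever two components meet.

The efficiency theory for index models is of first order. Delecroix et al.\ (2003) and Ma and Zhu (2013) attain the information bound with an unspecified smooth conditional density, and Teng et al.\ (2026) do so in a latent class index model. The cost of smoothing has been computed for particular estimators by H\"ardle and Tsybakov (1993) and Xu et al.\ (2026). Its minimum over all estimators is known for partial linear models (Golubev and H\"ardle, 2000), and for the shift and the period of a signal in white noise (Dalalyan et al., 2006; Dalalyan, 2007; Castillo, 2007). The closest work is Dalalyan et al.\ (2006). We adopt their notion of second-order efficiency, and the idea that the second term reflects the error in estimating a derivative is theirs. We know of no published second-order minimax theorem for a single-index model, even with one component.

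In this article, we prove such a theorem for the MSIM, with the exact constant. It includes singular mixtures, whose component curves need not be identifiable. To cover them, we correct a rough mixture fit through the conditional probabilities of slices of the response. These probabilities are estimated by matrix-valued shrinkage, which finds the directions in which the mixture can move without inverting its information matrix. We borrow slicing from Li (1991), sample splitting from Schick (1986), and blockwise shrinkage from Efromovich and Pinsker (1984) and Efromovich (1998). The comparison filter and the least favorable prior follow Pinsker (1980).

Section 2 gives the model, the estimator and the results. Section 3 discusses their scope. The technical conditions and all proofs are in Section 4.

\section{Mixture of Single-index Models (MSIM)}
\subsection{Model Definition and Identifiability}

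We observe $n$ independent copies of $(x,Y)$, where $x=(x_1,u^T)^T\in\mathbb R^{d+1}$ and $d\ge1$. Write the index vector as $\alpha=(1,\beta^T)^T$, with $\beta$ in a compact set $\mathcal B$. Put $Z_b=x_1+b^Tu$ and $Z=Z_\beta$. The model is
\begin{equation}\label{model}
Y\mid x\ \sim\ \sum_{j=1}^k\pi_j(Z)\,N\{m_j(Z),\sigma_j^2(Z)\}.
\end{equation}
Only an upper bound $\bar k$ for $k$ is given. Fix $0<c_0<1/\bar k$, and let $\Theta_k$ be the set of $\vartheta=(\pi_j,m_j,\sigma_j^2)_{j\le k}$ with
\[
\textstyle\sum_j\pi_j=1,\qquad \pi_j\ge c_0,\qquad |m_j|\le c_0^{-1},\qquad c_0\le\sigma_j^2\le c_0^{-1}.
\]
The components need not be distinct. Let $p_\vartheta(y)$ be the mixture density, $q(\vartheta,y)$ its score and $I(\vartheta)$ its information matrix, in orthonormal coordinates on the affine hull of $\Theta_k$.

Let $\mathcal J$ be a compact interval containing the index values. Let $\mathcal C_k$ be the set of curves $\theta:\mathcal J\to\Theta_k$ with $\theta'$ absolutely continuous and $\|\theta''\|_2\le C_0$, where $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. For the true curve $\theta$, write
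\[
p(z,y)=p_{\theta(z)}(y),\qquad s(z,y)=\partial_z\log p(z,y)=\theta'(z)^Tq(\theta(z),y).
\]
The parameter set is $\mathcal P=\bigcup_{k\le\bar k}\mathcal P_k$, where $\mathcal P_k$ consists of the pairs $(\beta,\theta)\in\mathcal B\times\mathcal C_k$ with $Es(Z,Y)^2\ge c_0$. The last condition ensures that $Y$ depends on the index.

Let $f_b$ be the density of $Z_b$, $f=f_\beta$, $r_b(z)=E(u\mid Z_b=z)$ and $\Sigma_b(z)=\Cov(u\mid Z_b=z)$. Define
\[
v=u-r_\beta(Z),\qquad Q=E\{vv^Ts(Z,Y)^2\},\qquad w(z)=\tr\{Q^{-1}\Sigma_\beta(z)\}.
\]
The index is identifiable whether or not the curves are. To quantify this, let
\[
H^2(b,\vartheta)=E\int\big\{p_{\vartheta(Z_b)}(y)^{1/2}-p(Z,y)^{1/2}\big\}^2dy .
\]

\begin{thm}\label{iden}
Assume conditions (C1)--(C3) in Section 4. Then $Q$ is positive definite uniformly on $\mathcal P$. There is a constant $C$ such that, for all $(\beta,\theta)\in\mathcal P$, $b\in\mathcal B$ and $\vartheta\in\bigcup_{k\le\bar k}\mathcal C_k$,
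\[
|b-\beta|+H(\beta,\vartheta)\le C\,H(b,\vartheta).
\]
\end{thm}

\subsection{Estimation Procedure and Asymptotic Properties}

Split the sample into $K=\lceil\log^2n\rceil$ folds whose sizes $m_\nu$ differ by at most one. We write $m$ for the size of the fold under discussion.

The basic operation is a Newton step on one fold, from a starting value $b$ and an estimate $\psi$ of $s$. Divide the line into bins of length $h_0=n^{-3/8}$. Let $\bar u_i(b)$ be the mean of $u$ over the members of the fold whose value of $Z_b$ lies in the same bin as $Z_{b,i}$. Put
\begin{equation}\label{U}
U(b)=\frac1m\sum_i\{u_i-\bar u_i(b)\}\,\psi(Z_{b,i},Y_i).
\end{equation}
Let $\hat M$ have columns $\{U(b)-U(b+t\mathbf e_j)\}/t$, where $t=n^{-13/32}$ and the $\mathbf e_j$ are the coordinate vectors. The step returns $b^+=b+\hat M^{-1}U(b)$. If $\hat M$ is singular or the step is longer than $n^{-1/4}$, it returns $b$.

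\subsubsection{Computing Algorithm}

\noindent\textbf{Step 1: Initial mixture fit.}
On fold 1, maximize the likelihood of (\ref{model}) over the union of minimal $m^{-2/5}$-nets of the sets $\mathcal B\times\mathcal C_k$, $k\le\bar k$, in the supremum norm. Call the fitted index $\check\beta$ and the fitted density $\tilde p(z,y)$, and put $\tilde s=\partial_z\log\tilde p$.

\medskip
\noindent\textbf{Step 2: Pilot index.}
On fold 2, take a Newton step from $(\check\beta,\tilde s)$ to obtain $\tilde\beta$, and write $\tilde Z=Z_{\tilde\beta}$. Let $\tau=K^{-2}$. Let $\hat f$ be the larger of $\tau/4$ and the histogram density estimate of $Z_{\check\beta}$ on fold 2, with bin length $n^{-1/3}$.

\medskip
\noindent\textbf{Step 3: Slices, windows and frequency blocks.}
Cut $[-K^{1/8},K^{1/8}]$ into $\lceil2K^{9/8}\rceil$ equal intervals. Together with the two remaining half-lines, they form the slices $A_0,\dots,A_D$. Let $T(y)=(1\{y\in A_a\})_{a=1}^D$, and let $\tilde\mu(z)$ and $\tilde\Gamma(z)$ be its mean and covariance under $\tilde p(z,\cdot)$.

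Fix a smooth $\chi$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}\chi^2(\cdot-l)=1$. Put $\varrho=K^{-3}$, $z_l=l\varrho$ and $\chi_l(z)=\chi(z/\varrho-l)$. Retain window $l$ if $\chi_l$ is supported in $\mathcal J$ and $\hat f(z_l)\ge\tau$. From now on, sums over $l$ run over retained windows.

Let $\Delta=n^{1/5}/K$ and $\mathcal I_j=\{\omega:j\Delta\le|\omega|<(j+1)\Delta\}$. For a vector function $X$, write $[X]_j=(2\pi)^{-1}\int_{\mathcal I_j}XX^*d\omega$.

\medskip
\noindent\textbf{Step 4: Shrinkage estimate of the score.}
For each $\nu\ge3$, use the $n'$ observations outside folds $1$, $2$ and $\nu$ to form
\begin{gather*}
X_l(\omega)=\int\chi_l\tilde\mu\,e^{-\mathrm i\omega z}dz+\frac1{n'}\sum_i\frac{\chi_l(\tilde Z_i)}{\hat f(\tilde Z_i)}\{T(Y_i)-\tilde\mu(\tilde Z_i)\}e^{-\mathrm i\omega\tilde Z_i},\\
N_l=\frac{\Delta}{\pi n'}\int\chi_l^2\,\tilde\Gamma/\hat f\,dz .
\end{gather*}
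Set $\hat\Lambda_{lj}=\Id-N_l[X_l]_j^{-1}$ if $[X_l]_j\succeq N_l/2$, and $\hat\Lambda_{lj}=\Id$ otherwise. Let $F_l$ be the real function whose Fourier transform is $\hat\Lambda_{lj}X_l$ on $\mathcal I_j$ for $0\le j<K^2$, and zero elsewhere. Define
\[
\gamma=\tilde\mu'+\sum_l\chi_l(F_l-\chi_l\tilde\mu)',\qquad
\psi_\nu=\tilde s+(\gamma-\tilde\mu')^T\tilde\Gamma^{-1}(T-\tilde\mu).
\]

\noindent\textbf{Step 5: Final estimate.}
For $\nu\ge3$, let $\hat\beta_\nu$ be the Newton step on fold $\nu$ from $(\tilde\beta,\psi_\nu)$. For $\nu=1,2$, start instead from the pair $(\tilde\beta,\tilde s)$ produced by running Steps 1 and 2 on folds 3 and 4. Return $\hat\beta=\sum_\nu(m_\nu/n)\hat\beta_\nu$.

\subsubsection{Asymptotic Properties}

Fix $k\le\bar k$, $L>0$ and $(\beta_0,\theta_0)\in\mathcal P_k$. A subscript $0$ on $E,f,w,Q$ refers to this point. We take it away from the boundary of $\mathcal P_k$: $\beta_0$ is interior to $\mathcal B$, the values of $\theta_0$ are in the relative interior of $\Theta_k$, $E_0s^2>c_0$, and $\|\theta_0''\|_2+\sqrt L\le C_0$. For any $\varsigma_n\to0$ with $n^{1/4}\varsigma_n\to\infty$, let
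\[
\mathcal U_n=\big\{(\beta,\theta)\in\mathcal P_k:\ |\beta-\beta_0|+\|\theta-\theta_0\|_\infty\le\varsigma_n,\ \ \|\theta''-\theta_0''\|_2^2\le L\big\}.
\]
Define
\begin{equation}\label{const}
C^*=\frac53\,L^{3/5}\Big(\frac{\mathcal A}{20\pi}\Big)^{2/5},\qquad
\mathcal A=\int f_0(z)^{3/2}\,w_0(z)^{5/2}\,\tr\{I(\theta_0(z))^{3/2}\}\,dz .
\end{equation}
The constant involves only a positive power of $I$, and $0<C^*<\infty$.

The first result concerns the nonparametric part. The function $s$ is always identifiable, and it is estimated as accurately as if the index were known, including the constant. Write $\|\psi\|_w^2=E\{w(Z)\psi(Z,Y)^2\}$, with $\psi$ held fixed.

\begin{thm}\label{nonp}
Assume (C1)--(C3). Then
\[
\limsup_{n\to\infty}\ n^{2/5}\max_{\nu\ge3}\ \sup_{\mathcal U_n}E\|\psi_\nu-s\|_w^2\le C^*.
\]
For any estimators $\hat\psi$, $\liminf_n n^{2/5}\sup E\|\hat\psi-s\|_w^2\ge C^*$, even if the supremum is restricted to the points of $\mathcal U_n$ with $\beta=\beta_0$.
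\end{thm}

For an estimator $\bar\beta$ of the index, let $\mathcal R_n(\bar\beta)=nE\{(\bar\beta-\beta)^TQ(\bar\beta-\beta)\}$. The next theorem is the main result.

\begin{thm}\label{index}
Assume (C1)--(C3).
\begin{enumerate}[(a)]
\item At every point of $\mathcal P$, $\sqrt n(\hat\beta-\beta)\overset{D}{\to}N(0,Q^{-1})$. Moreover, $\sup_{\mathcal P}\mathcal R_n(\hat\beta)\le d+O(n^{-2/5})$.
\item For every $k$, $L$, $(\beta_0,\theta_0)$ and $\varsigma_n$ as above,
\[
\inf_{\bar\beta}\ \sup_{\mathcal U_n}\mathcal R_n(\bar\beta)=d+\{C^*+o(1)\}\,n^{-2/5},
\]
and $\sup_{\mathcal U_n}\mathcal R_n(\hat\beta)$ has the same expansion. The infimum is over all estimators, including those that use $\mathcal U_n$ and the law of $x$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remark 1.} When $I$ is invertible, $Q$ is the block for $\beta$ of the matrix $Q_1$ in Theorem 2.3 of Xiang and Yao (2016), with the Hessian in their formula replaced by its negative. They normalize $\alpha$ to unit length. Estimating $\alpha/|\alpha|$ by $\hat\alpha/|\hat\alpha|$, with loss matrix $|\alpha|^2E\{\Cov(x\mid Z)s^2\}$, changes $\mathcal R_n(\hat\beta)$ by at most $n^{-1/2+o(1)}$. This follows from a Taylor expansion and the moment bounds in Section 4.

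\medskip
\noindent\textbf{Remark 2.} If $\theta_0''$ is continuous, so is the second derivative of every curve used in the lower bound. Part (b) therefore also holds under the smoothness condition of Xiang and Yao. In terms of sample size, it says that the best estimator falls short of the information bound by about $(C^*/d)n^{3/5}$ observations.

\section{Discussion}

Theorem \ref{index} replaces a limit law by an exact two-term minimax risk, and it removes the need for distinct components and a known $k$. It concerns a new estimator, and we make no claim about the second-order risk of backfitting. Our conditions on $x$ are not nested with those of Xiang and Yao. We ask less smoothness of the index density, but we assume a convex support and regular conditional moments.

The estimator is a theoretical construction. Step 1 searches a large net, and our bounds on the $o(1)$ terms decay slowly, so we make no finite sample claim. The proof discards terms of order $n^{-13/32}$ in the risk, and smoother classes of curves would call for a finer expansion. We have not treated Xiang and Yao's second model, in which the component means are linear in $x$.

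\section{Proofs}

\noindent\textbf{Technical Conditions:}
\begin{enumerate}[({C}1)]
\item The support $\mathcal X$ of $x$ is compact and convex with nonempty interior. On $\mathcal X$, the density of $x$ is bounded above and away from zero.
\item For $b$ in a compact neighborhood of $\mathcal B$, $f_b(z)$ is Lipschitz in $(b,z)$, $z\in\mathbb R$. On the set of $(b,z)$ with $z$ in the support of $Z_b$, $r_b(z)$ is Lipschitz and $\Sigma_b(z)$ is continuous.
\item The interval $\mathcal J$ contains every point within distance one of these supports, and $(\beta,\theta)\in\mathcal P$.
\end{enumerate}
For example, (C1) and (C2) hold for the uniform law on $[0,1]^3$ with $\mathcal B\subset(0,\infty)^2$, the design simulated by Xiang and Yao. We extend $r_b(z)$ to a Lipschitz function for all $z$.

The law of $x$ is fixed, $n$ is large, and upper bounds are uniform on $\mathcal P$. We write $\xi=\tO(a_n)$ if $(E|\xi|^r)^{1/r}=O(n^\epsilon a_n)$ for all $r\ge1$ and $\epsilon>0$. Such bounds multiply, by H\"older's inequality, and they absorb powers of $K$. An event is \emph{negligible} if its probability is $O(n^{-r})$ for all $r$. The variables whose expectations we take have polynomially bounded moments, so negligible events can be discarded. Put $\|\psi\|^2=E\psi(Z,Y)^2$ and $|a|_Q^2=a^TQa$. Let $\wp(y)$ denote a bound of the form $C(1+|y|)^C$.

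We use the following elementary facts.
\begin{enumerate}[({F}1)]
\item On $\Theta_k$, $|\log p_\vartheta|+|q|\le C(1+y^2)$, each derivative of $\log p_\vartheta(y)$ in $(\vartheta,y)$ is bounded by $\wp(y)$, and the tails of $p_\vartheta$ are uniformly Gaussian. Curves in $\mathcal C_k$ have uniformly bounded and $\frac12$-H\"older derivatives.
\item If the $\xi_i$ are independent and centered with bounded moments, then $\sum a_i\xi_i=\tO\{(\sum a_i^2)^{1/2}\}$. An average of $m$ i.i.d.\ variables in $[0,a]$ with mean $\bar a$ is $\tO(\bar a+a/n)$. These follow from the Marcinkiewicz--Zygmund and Bernstein inequalities, and we also apply them conditionally.
\item The oscillation of a function $c$ on $[Z-a,Z+a]$ is at most $(2a)^{1/2}\|c'\|_2$. Its root mean square is at most $Ca\|c'\|_2$, because $f$ is bounded.
\end{enumerate}

\noindent\textbf{Proof of Theorem \ref{iden}.}
The sets $\mathcal C_k$ and $\mathcal P_k$ are compact when curves carry the $C^1$ topology, and $Q$ and $H$ are continuous. Since $x$ has a density, $a^Tv\ne0$ almost surely for $a\neq0$. Hence $Q$ is positive definite, uniformly by compactness.

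Regard $\rho(z)=p(z,\cdot)^{1/2}$ as a curve in $L^2(dy)$, so that $\rho'=s\rho/2$. With $\delta=\beta-b$, (F1) gives $\rho(Z)=\rho(Z_b)+\rho'(Z_b)\delta^Tu+O(|\delta|^{3/2})$. The best approximation to $\rho(Z)$ by a function of $Z_b$ is its conditional mean. By (C2), therefore,
\[
H(b,\vartheta)\ge\tfrac12|\delta|_Q-C|\delta|^{3/2}.
\]
This gives $|\delta|\le CH(b,\vartheta)$ for small $\delta$.

If $H(b,\vartheta)=0$, then $p_{\vartheta(Z_b)}^{1/2}=\rho(Z)$ on $\mathcal X$. Differentiating in $x_1$ and in $u$ gives $\rho'(Z)\delta=0$, so $\delta=0$. By compactness, $H$ is bounded away from zero when $|\delta|$ is. Finally, $H(\beta,\vartheta)\le H(b,\vartheta)+C|\delta|$. \qed

\medskip
We next study the initial fit. Let $P_a(z)$ and $\tilde P_a(z)$ be the probabilities of $A_a$ under $p(z,\cdot)$ and $\tilde p(z,\cdot)$. Put $\epsilon_n=m^{-2/5}\log n$, and note that $\epsilon_n/K=o(n^{-2/5})$. Define
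\begin{gather*}
g=\log(\tilde p/p),\qquad g^\perp=g-\log(\tilde P_a/P_a)\quad\text{for }y\in A_a,\\
\bar g_j(z)^2=\sup_{|z'-z|\le n^{-1/5}}\int\{\partial_z^jg(z',y)\}^2p(z',y)\,dy,\qquad j=0,1.
\end{gather*}

\begin{lem}\label{pilot}
Outside a negligible event, $|\check\beta-\beta|\le Cm^{-2/5}$ and, with the fit held fixed,
\[
E\bar g_0(Z)^2\le C\epsilon_n^2,\qquad E\bar g_1(Z)^2\le C\epsilon_n,\qquad
\|\partial_zg^\perp\|^2+\|1\{f\le2\tau\}\partial_zg\|^2\le C\epsilon_n/K .
\]
\end{lem}

\begin{proof}
A bounded set in the Sobolev space $H^2(\mathcal J)$ has $\epsilon$-entropy $O(\epsilon^{-1/2})$ in the supremum norm (Birman and Solomjak, 1967). So the net has at most $\exp(Cm^{1/5})$ points. Let $a=C_1m^{-4/5}$ with $C_1$ large.

Apply Markov's inequality to the square root of the likelihood ratio against the truth. For a net point with $H^2>a$, this ratio is at least $e^{-ma/2}$ with probability at most $e^{-ma/4}$. The net point $p_*$ nearest to the truth has $E(p/p_*)\le1+Cm^{-4/5}$ by (F1). Its ratio is therefore below $e^{-ma/2}$ with probability at most $\exp(Cm^{1/5}-ma/2)$. Thus the fit has $H^2\le a$ outside a negligible event, and Theorem \ref{iden} applies.

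Now use $g^2\le C(1+|g|)^2(e^{g/2}-1)^2$ and $|g|\le C(1+y^2)$, and truncate at $|y|=C\sqrt{\log n}$. This gives $\|g\|\le C\epsilon_n$. Slicing decreases the Hellinger distance, and $|\log(\tilde P_a/P_a)|\le C(1+y^2)$ on $A_a$. Hence $\|g^\perp\|\le C\epsilon_n$ as well.

Let $n^{-1/5}\le h\le n^{-1/6}$. Cut the support of $Z$ into equal intervals $J$ of length between $h$ and $2h$, and let $J^*$ be the concentric triple of $J$. Each quarter of $J$ has probability at least $cP(Z\in J^*)$. Indeed, contraction by $1/16$ toward a point of $\mathcal X$ whose index is the center of that quarter maps $\mathcal X\cap\{Z\in J^*\}$ into the part of $\mathcal X$ over that quarter.

For a function $\phi$ on $J^*$, its tangent line $\ell$ at the center satisfies
\[
|\phi-\ell|+h|\phi'-\ell'|\le Ch^{3/2}\|\phi''\|_{L^2(J^*)}.
\]
On one of the outer quarters of $J$, $|\ell|\ge c\sup_{J^*}(|\ell|+h|\ell'|)$. Also, $p(\cdot,y)$ varies by a bounded factor on $J^*$ when $|y|\le C\sqrt{\log n}$. So, for $\phi=g$ or $g^\perp$,
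\begin{multline}\label{interp}
P(Z\in J)\int\sup_{J^*}\{(\phi^2+h^2\phi_z^2)p\}\,dy\\
\le C\|1_J\phi\|^2+Ch^4\sup_Jf\int_{J^*}\!\int\phi_{zz}^2\,p\,dy\,dz+n^{-10}.
\end{multline}
We have $\iint g_{zz}^2p\le C$. Summing (\ref{interp}) with $h^2=\epsilon_n$ proves the bounds on $\bar g_0$ and $\bar g_1$. Next take $h^2=K\epsilon_n$ and sum over the intervals meeting $\{f\le2\tau\}$, on which $f\le3K^{-2}$. This proves the bound on that set.

For $y\in A_a$,
\[
\partial_z^2\log(p/P_a)=s_z-E(s_z\mid Z=z,Y\in A_a)-\Var(s\mid Z=z,Y\in A_a).
\]
By (F1), its modulus is at most $(1+|\theta''(z)|)\wp(y)(K^{-1}+1\{|y|>K^{1/8}\})$. The analogous bound holds for the fit. Hence $\iint(g^\perp_{zz})^2p\le CK^{-2}$, and (\ref{interp}) with $h^2=K\epsilon_n$ gives the remaining bound.
\end{proof}

Call a random function $\psi$ \emph{admissible} if $\int\psi\tilde p\,dy=0$ for all $z$, $\|\psi-s\|=\tO(n^{-1/5})$, and
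\[
|\psi|\le\Psi_0\wp(y),\qquad|\partial_z\psi|\le\Psi_1(z)\wp(y),\qquad\Psi_0+\|\Psi_1\|_2=\tO(1).
\]
By Lemma \ref{pilot}, $\tilde s$ is admissible. With $\psi$ held fixed, define
\[
\bar\psi(z)=\int\psi p\,dy,\qquad M=E(vv^T\psi s),\qquad U^\circ=\frac1m\sum_iv_i\{\psi(Z_i,Y_i)-\bar\psi(Z_i)\}.
\]
The Cauchy--Schwarz inequality gives $|M-Q|\le C\|\psi-s\|_w$. On the negligible event $|M-Q|>\lambda_{\min}(Q)/2$, we redefine $M$ to be $Q$.

\begin{lem}\label{newton}
Suppose that $b$, $\tilde p$ and an admissible $\psi$ are computed outside the fold. If $b-\beta=\tO(n^{-2/5})$, then $b^+-\beta=\tO(n^{-1/2})$. If $b-\beta=\tO(n^{-1/2})$, there is a vector $R$, centered given the other folds, such that
\begin{gather}
b^+-\beta=R+\tO(n^{-29/32}),\qquad R=M^{-1}U^\circ+\tO(n^{-13/16}),\label{n1}\\
mE|R|_Q^2\le d+E\|\psi-s\|_w^2+\tO(n^{-1/2}).\label{n2}
\end{gather}
\end{lem}

\begin{proof}
Suppose $\delta=\beta-b=\tO(\delta_n)$, where $n^{-1/2}\le\delta_n\le n^{-2/5}$. Write $\av$ for the average over the fold, and $c_i=c(Z_{b,i})$ for a function $c$ computed outside it.

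\emph{The design.} Let $e_i=u_i-\bar u_i(b)$ and $v_i^b=u_i-r_b(Z_{b,i})$. Then $e_i=v_i^b-\bar v_i^b+\rho_i$, where $\bar v_i^b$ is a bin mean and $\rho_i=O(h_0)$ depends only on the values of $Z_b$. Given these values, the $v_i^b$ are independent, bounded and centered. There are $O(1/h_0)$ occupied bins. So (F2) gives, when $\|c\|_\infty=\tO(1)$,
\[
\av|\bar v_i^b|^2=\tO(n^{-5/8}),\quad\av\bar v_i^b(v_i^b)^Tc_i=\tO(n^{-5/8}),\quad\av\rho_i(v_i^b)^Tc_i=\tO(h_0n^{-1/2}).
\]
Let $\bar c_i$ be the bin mean of the $c_j$, and $o_i$ the oscillation of $c$ on that bin. The $e_i$ sum to zero in each bin, so
\begin{equation}\label{osc}
\av e_ic_i=\av(v_i^b+\rho_i)(c_i-\bar c_i)=\tO(h_0a_n)\quad\text{if }\av o_i^2=\tO(a_n^2).
\end{equation}
Suppose also that $\|c'\|_2=\tO(1)$. By (F2) and (F3), (\ref{osc}) applies to $r_bc$ with $a_n=h_0$. Combining these bounds with (C2) and (F3), we find that
\begin{equation}\label{design}
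\av e_iu_i^Tc_i\quad\text{and}\quad\av e_ie_i^Tc_i\quad\text{both equal}\quad E\{vv^Tc(Z)\}+\tO(\delta_n).
\end{equation}

\emph{The conditional mean.} Write $U=U_0+U_1$, where $U_0$ is the mean of $U$ given the covariates and the other folds. With $c(z)=\int\psi sp\,dy$,
\[
\int\psi(Z_{b,i},y)p(Z_i,y)\,dy=\bar\psi(Z_{b,i})+c_i\,\delta^Tu_i+\mathrm{rem}_i .
\]
The remainder is at most $C\Psi_0|\delta|\int(1+|\theta''|)$, with the integral taken between $Z_{b,i}$ and $Z_i$. So $\av|\mathrm{rem}_i|=\tO(\delta_n^2)$.

Since $\bar\psi=\int\psi(p-\tilde p)\,dy$,
\[
\bar\psi'=\int(\psi_z+\psi\tilde s)(p-\tilde p)\,dy-\int\psi g_zp\,dy .
\]
Use $\int|p-\tilde p|\,dy\le2\int|g|p\,dy$ and truncate in $y$. The oscillation of $\bar\psi$ on the bin of $Z_{b,i}$ is then at most
\[
\tO(1)\{h_0^{1/2}\bar g_0(Z_i)+h_0\bar g_1(Z_i)+n^{-10}\}.
\]
By Lemma \ref{pilot} and (F2), (\ref{osc}) applies to $\bar\psi$ with $a_n=n^{-23/40}$. Together with (\ref{design}), this gives
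\begin{equation}\label{mean}
U_0(b)=M(\beta-b)+\tO(\delta_n^2+n^{-19/20}).
\end{equation}

\emph{The noise.} Given the covariates and the other folds, $U_1(b)-U^\circ$ is an average of independent centered terms. We have $\av|e_i-v_i|^2=\tO(n^{-5/8})$. By (F3), replacing $\psi(Z_{b,i},\cdot)$ by $\psi(Z_i,\cdot)$ contributes $\tO(n^{-1/2}\delta_n)$. Hence
\begin{equation}\label{noise}
U_1(b)=U^\circ+\tO(n^{-13/16}),\qquad U^\circ=\tO(n^{-1/2}).
\end{equation}

\emph{The step.} Apply (\ref{mean}) and (\ref{noise}) at $b$ and at $b+t\mathbf e_j$. The term $U^\circ$ cancels in the difference, and $t^2=n^{-13/16}$. Thus $\hat M-M=\tO(t+\delta_n^2/t)$, and the step is rejected only on a negligible event. With $R=M^{-1}U_1(b)$,
\[
b^+-\beta=R+\tO\{\delta_n(t+\delta_n^2/t)+\delta_n^2+n^{-19/20}\}.
\]
The choices $\delta_n=n^{-2/5}$ and $\delta_n=n^{-1/2}$ give the first assertion and (\ref{n1}).

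\emph{The variance.} Let $\delta_n=n^{-1/2}$, and apply (\ref{design}) to $c(z)=\Var(\psi\mid Z=z)$. Given the other folds, $\sqrt m\,U_1(b)$ has covariance $V+\tO(n^{-1/2})$, where $V=E\{vv^T\Var(\psi\mid Z)\}$. Put $\Upsilon=E\{vv^T\Var(\psi-s\mid Z)\}=V-2M+Q$. Then
\[
M^{-1}VM^{-1}=Q^{-1}+M^{-1}\Upsilon M^{-1}-(M^{-1}-Q^{-1})Q(M^{-1}-Q^{-1}).
\]
The subtracted matrix is nonnegative definite. Also $M^{-1}\Upsilon M^{-1}=Q^{-1}\Upsilon Q^{-1}+\tO(n^{-3/5})$ and $\tr(Q^{-1}\Upsilon)\le\|\psi-s\|_w^2$. This proves (\ref{n2}).
\end{proof}

Both lower bounds use the following prior. Let $w_*(z)=\tr\{Q_0^{-1}\Sigma_\beta(z)\}$. Mollify $r_{\beta_0}$ at scale $n^{-2/9}$, and multiply it by a fixed smooth cutoff that equals one on the supports in (C2) and vanishes near the ends of $\mathcal J$. Call the result $\bar r$. For $|\beta-\beta_0|\le n^{-1/4}$, put
\[
\Phi_\beta(z)=z-(\beta-\beta_0)^T\bar r(z).
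\]
This is a diffeomorphism of $\mathcal J$, with $\Phi_\beta'=1+O(n^{-1/4})$ and $\Phi_\beta''=o(1)$.

\begin{lem}\label{prior}
For each $\eta\in(0,1/4)$ there is a random smooth curve $\zeta$ with the following properties. For $\theta=(\theta_0+\zeta)\circ\Phi_\beta$, uniformly in $|\beta-\beta_0|\le n^{-1/4}$:
\begin{enumerate}[(i)]
\item $(\beta,\theta)\in\mathcal U_n$ outside a negligible event;
\item $Q-Q_0=o(n^{-1/5})$, uniformly over the values of $\zeta$;
\item every $\hat\psi$ computed from $\beta$ and at most $n$ observations has Bayes risk $E\|\hat\psi-s\|_{w_*}^2\ge(1-4\eta)C^*n^{-2/5}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $h=n^{-1/5}$ and $\kappa^5=\mathcal A/(20\pi L)$, so that $C^*=\mathcal A/(12\pi\kappa^3)$. Fix a large $A$. Fill the support of $f_0$ with consecutive cells $[z_c,z_c+Ah]$. Let $(\lambda_{ca},\mathbf v_{ca})$ be orthonormal eigenpairs of $I(\theta_0(z_c))$, and set
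\[
f_c=f_0(z_c),\qquad w_c=w_0(z_c),\qquad V_{ca}=(f_cw_c\lambda_{ca})^{1/2}/\kappa .
\]
Choose a smooth $\varphi$ with support in $(0,1)$, $0\le\varphi\le1$ and $\int\varphi^2=1-\eta$. For $j\ge1$, let $\omega_j=\pi j/A$ and $\varphi_j(z)=(2/A)^{1/2}\varphi(z/A)\sin(\omega_jz)$. The Gram matrix of the $\varphi_j$ is at most $\Id$, and
\[
\|\varphi_j^{(r)}\|_2^2=\omega_j^{2r}\{1-\eta+O(1/j)\},\qquad r=1,2.
\]
Using only the triples with $\omega_j<V_{ca}$, define
\[
\zeta(z)=h^2\sum_{c,j,a}\xi_{cja}\,\varphi_j\Big(\frac{z-z_c}h\Big)\mathbf v_{ca},\qquad
\Var(\xi_{cja})=\frac{V_{ca}/\omega_j-1}{f_c\lambda_{ca}} .
\]
The $\xi_{cja}$ are independent rescalings of a variable with a smooth, symmetric, compactly supported density, variance one and Fisher information at most $1+\eta$. For the triples used, $f_c$, $w_c$ and $\lambda_{ca}$ are bounded below by a positive constant depending on $A$. Thus $|\zeta^{(r)}|\le Ch^{2-r}$ for $r\le2$.

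(i) Let $n\to\infty$ and then $A\to\infty$. By Riemann sums, $E\|\zeta''\|_2^2$ tends to $(1-\eta)\mathcal A/(20\pi\kappa^5)=(1-\eta)L$. The variable $\|\zeta''\|_2^2$ is a sum of $O(1/h)$ independent terms of size $O(h)$. For large $A$, Hoeffding's inequality makes the event $\|\zeta''\|_2^2>(1-\eta/2)L$ negligible. Further, $\|\theta_0''\circ\Phi_\beta-\theta_0''\|_2\to0$, so $\|\theta''-\theta_0''\|_2\le\|\zeta''\|_2+o(1)$. Finally, $\|\theta-\theta_0\|_\infty=O(n^{-1/4})$ and $Es^2\to E_0s^2$.

(ii) Let $\vartheta=\theta_0+\zeta$ and $\iota=\vartheta'^TI(\vartheta)\vartheta'$. The function $\iota$ is bounded in $H^1$. By (C2) and (F3),
\[
Q=\int f_0\Sigma_{\beta_0}\iota\,dz+O(n^{-1/4})=Q_0+2\int f_0\Sigma_{\beta_0}\,\theta_0'^TI(\theta_0)\zeta'\,dz+O(n^{-1/4}).
\]
Here $\zeta'=O(h)$ integrates to zero on each cell, and its coefficient is uniformly continuous. The last integral is therefore $o(h)$.

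(iii) We use the van Trees inequality (see Gill and Levit, 1995). In a smooth model with a smooth compactly supported prior, every estimator of $a^T\xi$ has Bayes risk at least $a^T(J_1+J_2)^{-1}a$. Here $J_1$ is the averaged information matrix of the data and $J_2$ is that of the prior.

The density of $\Phi_\beta(Z)$ tends to $f_0$ uniformly, and $nh^5=1$. Hence $J_1\preceq\{1+o(1)\}\mathrm{diag}(f_c\lambda_{ca})$, and
\begin{equation}\label{vt}
(J_1+J_2)^{-1}\succeq\frac{1-o(1)}{1+\eta}\,\mathrm{diag}\Big(\frac{1-\omega_j/V_{ca}}{f_c\lambda_{ca}}\Big).
\end{equation}
With $z=\Phi_\beta(Z)$,
\[
s(Z,y)=(\theta_0'+\zeta')(z)^Tq(\theta_0(z),y)+o(h)\wp(y).
\]
Restrict the loss to $|y|\le B$, where $p(Z,y)=\{1+o(1)\}p_{\theta_0(z)}(y)$. Apply (\ref{vt}) to the linear functional $\zeta'(z)^Tq(\theta_0(z),y)$ for each $(z,y)$, and integrate. Letting $n\to\infty$ and then $B\to\infty$, we obtain
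\[
\liminf_n\frac{E\|\hat\psi-s\|_{w_*}^2}{h^2}\ge\frac1{1+\eta}\lim_n\ h\sum_{c,j,a}w_c\|\varphi_j'\|_2^2\Big(1-\frac{\omega_j}{V_{ca}}\Big).
\]
Since $\int_0^V\omega^2(1-\omega/V)\,d\omega=V^3/12$, the right side tends to $C^*(1-\eta)/(1+\eta)$ as $A\to\infty$. A large fixed $A$ gives (iii).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{nonp}.}
For the lower bound, truncate $\hat\psi$ at $\pm C(1+y^2)$. This decreases the loss and makes it bounded. Now apply Lemma \ref{prior} with $\beta=\beta_0$, note that $w=\{1+o(1)\}w_*$, and let $\eta\to0$. The upper bound takes four steps.

\emph{Preliminaries.} Let $\mu(z)$ and $\Gamma(z)$ be the mean and covariance of $T(Y)$ given $Z=z$. For $c\in\mathbb R^D$, set $c_{(0)}=-\sum_ac_a$ and $c_{(a)}=c_a$ for $a\ge1$. Then
\begin{equation}\label{multi}
c^T\Gamma^{-1}\{T(y)-\mu\}=c_{(a)}/P_a\quad(y\in A_a),\qquad c^T\Gamma^{-1}c=\sum_{a=0}^Dc_{(a)}^2/P_a .
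\end{equation}
We have $D=O(K^{9/8})$, $\min(P_a,\tilde P_a)\ge n^{-o(1)}$ and $|P_a'/P_a|\le CK^{1/4}$.

Lemma \ref{newton} gives $\tilde\beta-\beta=\tO(n^{-1/2})$. By Bernstein's inequality and (C2), the histogram is uniformly within $\tO(n^{-1/3})$ of $f$. So, outside a negligible event, $f\le2\tau$ wherever $\sum_l\chi_l^2\ne1$, and $f\ge\tau/2$ on retained windows. On such a window, $f$ and $\Gamma$ lie within factors $1\pm o(1)$ of their values $f_l$ and $\Gamma_l$ at $z_l$. Also $\tilde\mu-\mu$ has $L^2$ norm $\tO(n^{-2/5})$ there, by Lemma \ref{pilot}. Being Lipschitz, it has supremum $\tO(n^{-1/5})$ there. Consequently, in the order of nonnegative definite matrices,
\begin{equation}\label{Nl}
N_l=\{1+o(1)\}\frac{\Delta\varrho}{\pi nf_l}\,\Gamma_l ,
\end{equation}
and all eigenvalues of $N_l$ are $n^{-4/5+o(1)}$.

\emph{One block.} Condition on folds 1 and 2. Let $G_l$ be the Fourier transform of $\chi_l\mu$. Fix $l$ and $j<K^2$, drop these subscripts, and measure functions on the block by $\|X\|_*^2=\tr[X]$.

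The mean of $X$ is the transform of $\chi_l[\tilde\mu+(f_{\tilde\beta}/\hat f)\{E(T\mid\tilde Z=z)-\tilde\mu\}]$. Hence $\|EX-G\|_*=\tO(n^{-1/2})$. The noise $\varepsilon=X-EX$ satisfies $\|\varepsilon\|_*=\tO(n^{-2/5})$, and computing its covariance at each frequency gives $E[\varepsilon]=N+\tO(n^{-1})$.

The noise is an average of $n'$ independent centered terms of squared norm $\tO(n^{1/5})$. Their covariance operator has norm $\tO(1)$, by Parseval's identity and the boundedness of $f_{\tilde\beta}$. Two bounds follow. First, the inner product of $\varepsilon$ with a fixed unit element has variance $\tO(1/n)$. Second, on expanding the double sum, each entry of $[\varepsilon]$ has variance $\tO(n^{1/5}/n^2+n^{2/5}/n^3)=\tO(n^{-9/5})$. With $S=[G]+N\succeq N$, these facts give
\begin{equation}\label{conc}
E\big|S^{-1/2}[X]S^{-1/2}-\Id\big|^2=\tO(n^{-1/5}).
\end{equation}

Let $\Lambda^\circ=\Id-NS^{-1}$. By the definitions,
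\[
\|\hat\Lambda X-X\|_*^2\le2\tr N,\qquad\|\Lambda^\circ G-G\|_*^2\le\tr N .
\]
So both $\hat\Lambda X-G$ and $\Lambda^\circ X-G$ have norm $\tO(n^{-2/5})$. When the matrix in (\ref{conc}) has norm at most $n^{-1/20}$, we have $\|(\hat\Lambda-\Lambda^\circ)X\|_*^2\le2n^{-1/10}\tr N$. The complementary event has probability $\tO(n^{-1/10})$. By the Cauchy--Schwarz inequality, $E\|(\hat\Lambda-\Lambda^\circ)X\|_*^2=\tO(n^{-17/20})$.

Define $\mathsf R(\Lambda)=(\Id-\Lambda)[G](\Id-\Lambda)^T+\Lambda N\Lambda^T$. Then $E[\Lambda^\circ X-G]=\mathsf R(\Lambda^\circ)+\tO(n^{-9/10})$, and $\mathsf R(\Lambda)-\mathsf R(\Lambda^\circ)=(\Lambda-\Lambda^\circ)S(\Lambda-\Lambda^\circ)^T\succeq0$. Therefore, simultaneously for all matrices $\Lambda$,
\begin{equation}\label{oracle}
E[\hat\Lambda X-G]\preceq\mathsf R(\Lambda)+\tO(n^{-33/40})\,\Id .
\end{equation}

\emph{Reduction to blocks.} The blocks end at frequency $Kn^{1/5}$, and $\|(\chi_l\mu)''\|_2=\tO(1)$. So $\|(F_l-\chi_l\mu)'\|_2=\tO(n^{-1/5})$ and $\|F_l''\|_2=\tO(1)$, and hence $\|\gamma\|_\infty+\|\gamma'\|_2=\tO(1)$. By (\ref{multi}),
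\[
\psi_\nu-s=\partial_zg^\perp+(\gamma-\mu')^T\Gamma^{-1}(T-\mu)+\tO(n^{-2/5})
\]
in the norm $\|\cdot\|$. Further,
\[
\gamma-\mu'=\sum_l\chi_l(F_l-\chi_l\mu)'+\Big(1-\sum_l\chi_l^2\Big)(\tilde\mu-\mu)'-\Big(\sum_l\chi_l\chi_l'\Big)(\tilde\mu-\mu).
\]
The third term contributes $\tO(n^{-2/5})$ to $\psi_\nu-s$. The second contributes $(1-\sum_l\chi_l^2)\partial_z(g-g^\perp)+\tO(n^{-2/5})$. By Lemma \ref{pilot}, this and $\partial_zg^\perp$ have norm $o(n^{-1/5})$. In particular, $\psi_\nu$ is admissible.

Fix $\eta>0$ and put $w_l=w(z_l)+\eta$, so that $fw\Gamma^{-1}\preceq f_lw_l\Gamma_l^{-1}$ on window $l$. Use $\sum_l\chi_l^2\le1$, the Cauchy--Schwarz inequality and Parseval's identity. The contribution of the first term has squared $w$-norm at most
\begin{equation}\label{fourier}
\sum_l\frac{f_lw_l}{2\pi}\int\omega^2\big|\Gamma_l^{-1/2}(\widehat F_l-G_l)\big|^2d\omega ,
\end{equation}
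where $\widehat F_l$ is the transform of $F_l$.

\emph{A comparison filter.} Let $\dot\mu(z)$ be the Jacobian of $\vartheta\mapsto\int Tp_\vartheta\,dy$ at $\theta(z)$, and put $B_l=\Gamma_l^{-1/2}\dot\mu(z_l)$. By (\ref{multi}), $B_l^TB_l$ is the covariance of the conditional mean of $q$ given the slice. So $B_l^TB_l=I(\theta(z_l))+o(1)$. Let $\lambda_{la}$ be the nonzero eigenvalues of $B_lB_l^T$, with orthonormal eigenvectors $\mathbf b_{la}$. There are at most $3k-1$ of them.

Fix $\kappa>0$, and let $h=n^{-1/5}$, $V_{la}=(f_lw_l\lambda_{la})^{1/2}/\kappa$ and $\omega_j^+=(j+1)\Delta$. In (\ref{oracle}), take $\Lambda=\Id$ for $j<\sqrt K$. For larger $j$, take
\[
\Lambda=\Gamma_l^{1/2}\Pi_{lj}\Gamma_l^{-1/2},\qquad\Pi_{lj}=\sum_a(1-h\omega_j^+/V_{la})_+\mathbf b_{la}\mathbf b_{la}^T .
\]
This filter vanishes for $j\ge K^2$, as $\widehat F_l$ does. In (\ref{fourier}), bound $|\omega|$ by $\omega_j^+$ on $\mathcal I_j$. The remainders in (\ref{oracle}) contribute $\tO(n^{-17/40})=o(h^2)$.

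By (\ref{Nl}), the blocks with $j<\sqrt K$ contribute $O(DK^{-3/2}h^2)=o(h^2)$. The variance terms of the other blocks form a Riemann sum. Since $\int_0^V\omega^2(1-\omega/V)^2d\omega=V^3/30$, their total is at most
\[
h^2\Big\{\frac{\mathcal A_\eta}{30\pi\kappa^3}+o(1)\Big\},\qquad\mathcal A_\eta=\int f^{3/2}(w+\eta)^{5/2}\tr\{I(\theta)^{3/2}\}\,dz .
\]

For the bias terms, fix a smooth vector function $\phi$. By the chain rule,
\[
\Gamma_l^{-1/2}(\chi_l\mu)''=B_l\chi_l(\theta''-\phi)+\Gamma_l^{-1/2}\{\dot\mu-\dot\mu(z_l)\}\chi_l(\theta''-\phi)+\rho_l,
\]
where $\rho_l$ has $H^1$ norm $\tO(1)$. On the window, the matrix in the second term is $O(\varrho)$, by (\ref{multi}) and (F1). The frequencies in question satisfy $|\omega|\ge n^{1/5}/\sqrt K$, and the transform of $\rho_l$ has $L^2$ norm $\tO(h)$ on that range. So the last two terms together contribute $O(K\varrho^2h^2)+\tO(h^4)=o(h^2)$ to the squared bias. For the first term, use $\omega_j^+/|\omega|\le1+K^{-1/2}$ and the operator norm bound
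\[
(f_lw_l)^{1/2}\,|(\Id-\Pi_{lj})B_l|\le\kappa h\omega_j^+ .
\]
Its total contribution is at most $\{1+o(1)\}\kappa^2h^2\|\theta''-\phi\|_2^2$. We have proved that, uniformly on $\mathcal P$ and in $\nu\ge3$,
\begin{equation}\label{upper}
n^{2/5}E\|\psi_\nu-s\|_w^2\le\kappa^2\|\theta''-\phi\|_2^2+\frac{\mathcal A_\eta}{30\pi\kappa^3}+o(1).
\end{equation}
On $\mathcal U_n$, $\theta\to\theta_0$ in $C^1$, so $\mathcal A_\eta$ tends to its value at $(\beta_0,\theta_0)$. Let $\phi\to\theta_0''$ in $L^2$ and $\eta\to0$. The bound becomes $\kappa^2L+\mathcal A/(30\pi\kappa^3)$, which equals $C^*$ at $\kappa^5=\mathcal A/(20\pi L)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{index}.}

\emph{Upper bound.} Let $a_\nu=m_\nu/n$. For $\nu=1,2$, let $\psi_\nu$ be the score estimate used in Step 5. Put $\ell_\nu=E\|\psi_\nu-s\|_w^2$. Lemma \ref{pilot} and (\ref{upper}) give
\begin{equation}\label{ell}
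a_1\ell_1+a_2\ell_2=O(\epsilon_n/K)=o(n^{-2/5}),\qquad\max_{\nu\ge3}\ell_\nu=O(n^{-2/5}).
\end{equation}
Lemma \ref{newton} applies to every fold, and gives vectors $R_\nu=\tO(n^{-1/2})$. By (\ref{n1}),
\[
\mathcal R_n(\hat\beta)=nE\Big|\sum_\nu a_\nu R_\nu\Big|_Q^2+\tO(n^{-13/32}).
\]
The remainder is $o(n^{-2/5})$. By (\ref{n2}), the diagonal terms total at most $d+\sum_\nu a_\nu\ell_\nu+\tO(n^{-1/2})$.

It remains to bound the cross terms. Let $S_\nu$ be the average of $Q^{-1}vs$ over fold $\nu$. Both $R_\nu$ and $S_\nu$ are centered given the other folds. So, for $\nu\ne\nu'$,
\[
E(R_\nu^TQR_{\nu'})=E\{(R_\nu-S_\nu)^TQ(R_{\nu'}-S_{\nu'})\}.
\]
By (\ref{n1}), $R_\nu-S_\nu=W_\nu+\tO(n^{-13/16})$, where $W_\nu$ is the fold average of $\Omega_\nu(Z,Y)v$ and
\[
\Omega_\nu=M_\nu^{-1}(\psi_\nu-\bar\psi_\nu)-Q^{-1}s .
\]
These summands are independent and centered given the other folds, so $m_\nu E|W_\nu|^2\le C\ell_\nu$. Replacing each $R_\nu-S_\nu$ by $W_\nu$ therefore changes the cross terms of the risk by $\tO(n^{1-13/16-7/10})=o(n^{-1/2})$.

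Let $\mathcal G$ be generated by folds 1 and 2 and all pairs $(\tilde Z_i,Y_i)$. Step 4 uses only these data, so the functions $\Omega_\nu$, $\nu\ge3$, are $\mathcal G$-measurable. Hence the $W_\nu$, $\nu\ge3$, are independent given $\mathcal G$.

Hold $\Omega_\nu$ and $\tilde\beta$ fixed. By (C2) and (F3), $\Omega_\nu(Z,Y)v$ is within $\tO(n^{-1/2})$ of $\Omega_\nu(\tilde Z,Y)\{u-r_{\tilde\beta}(\tilde Z)\}$ in root mean square. Also $|\log p(Z,y)-\log p(\tilde Z,y)|\le C|\tilde\beta-\beta|(1+y^2)$ and $u$ is bounded. So Bayes' formula gives
\[
\big|E\{u-r_{\tilde\beta}(\tilde Z)\mid\tilde Z,Y\}\big|\le C|\tilde\beta-\beta|(1+Y^2).
\]
Given the other folds, $E(W_\nu\mid\mathcal G)$ is thus an average of independent centered terms with root mean square $\tO(n^{-1/2})$. It follows that $E(W_\nu^TQW_{\nu'})=\tO(n^{-2})$ for distinct $\nu,\nu'\ge3$.

By (\ref{ell}), we now have $nE|\sum_{\nu\ge3}a_\nu W_\nu|^2=O(n^{-2/5})$, while $nE|a_\nu W_\nu|^2=o(n^{-2/5})$ for $\nu=1,2$. The Cauchy--Schwarz inequality bounds the cross terms involving folds 1 and 2 by $o(n^{-2/5})$. Therefore
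\[
\mathcal R_n(\hat\beta)\le d+\max_{\nu\ge3}\ell_\nu+o(n^{-2/5}).
\]
With (\ref{ell}) and Theorem \ref{nonp}, this gives the upper bounds in (a) and (b). We have also shown that $\hat\beta-\beta=n^{-1}\sum_iQ^{-1}v_is(Z_i,Y_i)+O_p(n^{-7/10})$, which gives the normal limit.

\emph{Lower bound.} Replacing $\bar\beta$ by $\beta_0$ when $|\bar\beta-\beta_0|>1$ decreases the loss on $\mathcal U_n$, so we may assume that $\bar\beta$ is bounded. Let $n^{1/4}(\beta-\beta_0)$ have a fixed smooth density supported in the unit ball, with finite Fisher information. Draw $\zeta$ independently as in Lemma \ref{prior}, and put $\theta=(\theta_0+\zeta)\circ\Phi_\beta$. By Lemma \ref{prior}(i), it suffices to bound the Bayes risk. Expectations now include the prior.

The prior score $S_*$ of $\beta$ has $E|S_*|^2=O(n^{1/2})$. With $\zeta$ fixed, the score of the data for $\beta$ is
\[
S=\sum_i\{v_i+e(Z_i)\}s_i,\qquad s_i=s(Z_i,Y_i),\qquad e=r_\beta-\bar r/\Phi_\beta' ,
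\]
and $e(Z_i)=O(n^{-2/9})$. Given the parameters, $S$ is centered and $E(v_i\mid Z_i,Y_i)=0$. Hence
\begin{equation}\label{total}
E|S+S_*|_{Q^{-1}}^2=nd+O(n^{5/9})=nd+o(n^{3/5}).
\end{equation}
Let $\hat S=E(S\mid\beta,\text{data})$. Integration by parts in $\beta$ gives $E\{(\bar\beta-\beta)^T(S+S_*)\}=d$, and $S$ may be replaced by $\hat S$ in this identity. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
d^2\le E|\bar\beta-\beta|_Q^2\ E|\hat S+S_*|_{Q^{-1}}^2 .
\end{equation}

Put $\mathcal E=E|S-\hat S|_{Q_0^{-1}}^2$. Since $Q_0$ is not random, $E\{(\hat S+S_*)^TQ_0^{-1}(S-\hat S)\}=0$. By Lemma \ref{prior}(ii), the same expectation with $Q^{-1}$ is $o(n^{3/10})\mathcal E^{1/2}$. Thus (\ref{total}) gives
\begin{equation}\label{lost}
E|\hat S+S_*|_{Q^{-1}}^2\le nd-\{1-o(1)\}\mathcal E+o(n^{3/5}).
\end{equation}

Given $\beta$, the posterior of $\zeta$ depends on the data only through the pairs $(Z_i,Y_i)$. The same is therefore true of $\hat s_i=E(s_i\mid\beta,\text{data})$. Given these pairs and the parameters, the $v_i$ are independent and centered, with covariances $\Sigma_\beta(Z_i)$. Since $S-\hat S=\sum_i\{v_i+e(Z_i)\}(s_i-\hat s_i)$, we obtain
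\[
\mathcal E\ge nE\{w_*(Z_1)(s_1-\hat s_1)^2\}\ge(1-4\eta)C^*n^{3/5}.
\]
The last step is Lemma \ref{prior}(iii), because $\hat s_1$ is the value at $(Z_1,Y_1)$ of a function computed from $\beta$ and the other observations.

Insert this in (\ref{lost}) and (\ref{cs}), and use $d^2/(d-a)\ge d+a$ for $a<d$. The result is
\[
nE|\bar\beta-\beta|_Q^2\ge d+\{(1-4\eta)C^*-o(1)\}n^{-2/5},
\]
uniformly in $\bar\beta$. Letting $\eta\to0$ completes the proof. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 331--355.

Castillo, I. (2007). Semi-parametric second-order efficient estimation of the period of a signal. \emph{Bernoulli} 13, 910--932.

Dalalyan, A. S. (2007). Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. \emph{Math. Methods Statist.} 16, 42--62.

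Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} 34, 169--201.

Delecroix, M., H\"ardle, W. and Hristache, M. (2003). Efficient estimation in conditional single-index regression. \emph{J. Multivariate Anal.} 86, 213--226.

Efromovich, S. (1998). Simultaneous sharp estimation of functions and their derivatives. \emph{Ann. Statist.} 26, 273--278.

Efromovich, S. and Pinsker, M. S. (1984). A learning algorithm for nonparametric filtering. \emph{Autom. Remote Control} 45, 1434--1440.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Golubev, G. and H\"ardle, W. (2000). Second order minimax estimation in partial linear models. \emph{Math. Methods Statist.} 9, 160--175.

H\"ardle, W. and Tsybakov, A. B. (1993). How sensitive are average derivatives? \emph{J. Econometrics} 58, 31--48.

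Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. \emph{J. Amer. Statist. Assoc.} 108, 929--941.

Huang, M. and Yao, W. (2012). Mixture of regression models with varying mixing proportions: a semiparametric approach. \emph{J. Amer. Statist. Assoc.} 107, 711--724.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.

Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. \emph{Ann. Statist.} 41, 250--268.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.

Teng, J.-C., Fan, S.-H., Chiang, C.-T. and Lim, A. (2026). Efficient estimation and consistent class number selection for semiparametric class-specific index regression. arXiv:2611.10401.

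Xiang, S. and Yao, W. (2016). Mixture of regression models with single-index. arXiv:1602.06610.

Xiang, S. and Yao, W. (2017). Semiparametric mixtures of regressions with single-index for model based clustering. arXiv:1708.04142.

Xiang, S., Yao, W. and Yang, G. (2019). An overview of semiparametric extensions of finite mixture models. \emph{Statist. Sci.} 34, 391--404.

Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

Young, D. S. and Hunter, D. R. (2010). Mixtures of regressions with predictor-dependent mixing proportions. \emph{Comput. Statist. Data Anal.} 54, 2253--2266.

\endgroup
\end{document}
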